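# Lower Bounds and Optimal Rates for the k-NN Regression Estimate under Polynomial β-Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a stationary sample with $\beta(t)\le t^{-\rho}$, $\rho>0$, a bounded response, a design density on $[0,1]^d$ and an $s$-Hölder regression function, $0<s\le1$. The optimal rate of the $L_1$ error is shown to be $n^{-s/(2s+d)}$ for $\rho>1$, $(\log n/n)^{s/(2s+d)}$ for $\rho=1$, and $n^{-\rho s/(s+\rho s+\rho d)}$ for $\rho<1$. The k-nearest neighbor estimate attains it in mean and almost surely, and no estimate has a better rate over the class in either sense. We also find the minimax $L_p$ risk for every finite $p\ge1$, up to a logarithmic factor at one critical value of $p$. For design densities bounded below and $p>\max(2\rho,1+\rho)$, every deterministic choice of $k$ loses a power of $n$. A local choice of $k$, which uses the smoothness but not $\rho$, removes this loss.

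**Keywords:** Nonparametric regression, β-mixing, k-nearest neighbor estimator, minimax lower bound, almost sure rate.

## Introduction.

For independent data the k-nearest neighbor (k-NN) regression estimate is well understood. Devroye et al. (1994) proved that its $L_1$ error $J_n$ tends to zero almost surely when the response is bounded, $k\to\infty$ and $k/n\to0$. Stone (1982) showed that $n^{-s/(2s+d)}$ is the optimal rate for $s$-Hölder regression functions. Antos et al. (2000) gave lower bounds that hold for a single distribution.

Al-shakh, Deribati and Younso (2022) proved that $J_n\to0$ almost surely for stationary β-mixing data with a bounded response and a design density. Their conditions include $\beta(t)=O(t^{-\rho})$ with $\rho>1$, and $k/\sqrt n\to\infty$. They give no rate. In their simulations they choose one $k$ by cross validation and measure the mean squared error.

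Known rates under mixing are mostly upper bounds. Viennet (1997), Baraud et al. (2001) and Asin and Johannes (2016) recover the independent rates in density or regression models when the mixing is fast enough. Barrera and Gobet (2021) bound the error of least squares under β-mixing. Deb and Mukherjee (2024), whose setting is closest to ours, bound empirical processes under both fast and slow polynomial mixing and deduce upper bounds for regression. More recently, Gao et al. (2026) study nearest neighbor radii under mixing, and Lovas and Tukora (2026) study median-of-means kernel regression.

Minimax rates under long-range dependence were found by Hall and Hart (1990) for a fixed design, and by Yang (2001) for a random design independent of the errors. To our knowledge they have not been found when the only assumption on the dependence is that the pairs $(X_i,Y_i)$ are β-mixing at a given polynomial rate.

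Several of our tools are borrowed. The comparison with a ball of fixed mass is from Devroye et al. (1994). Integrating covariances against $\beta(t)$ follows Viennet (1997), and combining coupling with Bennett's inequality follows Rio (2017, Chapter 6). Our local rule is a variant of the method of Lepski et al. (1997), with a known bias and an unknown noise level. Processes that hold one value for a long time are classical examples for partial sums; see Doukhan et al. (1994) and Dedecker et al. (2016). We combine them with Assouad's method of random signs (see Tsybakov, 2009).

### STUDY PROBLEM:

How fast can $J_n$ tend to zero under polynomial β-mixing? Is the condition $\rho>1$ a real boundary, and can another estimate do better than k-NN?

### OBJECTIVES:

We seek lower bounds that hold for all estimates, and nearest neighbor estimates that attain them. We also ask when one value of $k$ is enough.

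## MATERIAL AND METHODS.

## 1. Nearest Neighbor Regression estimates:

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be strictly stationary with values in $[0,1]^d\times[-1,1]$. Write $\mu$ for the law of $X_0$, $m(x)=E(Y_0\mid X_0=x)$, and $S_{x,r}$ for the closed Euclidean ball with center $x$ and radius $r$. We observe $Z_1,\dots,Z_n$.

The k-NN estimate $m_{n,k}(x)$ averages the responses of the $k$ sample points nearest to $x$, with ties broken by index. For any estimate $\tilde m$ and $1\le p<\infty$ put
$$\mathcal E_p(\tilde m)=\int|\tilde m-m|^p\,d\mu,\qquad J_n=\mathcal E_1(m_{n,k}).$$

We also use a local choice of $k$. Fix $s\in(0,1]$ and let $h_j=\sqrt d\,2^{-j}$. Let $k_j(x)$ be the number of sample points in $S_{x,h_j}$, so that $k_0(x)=n$. When $k_j(x)\ge1$ put $M_j(x)=m_{n,k_j(x)}(x)$. Define
$$m_n^{\rm loc}(x)=M_{j(x)}(x),\qquad j(x)=\min\{j\ge0:\ k_{j+1}(x)=0\ \text{ or }\ |M_{j+1}(x)-M_j(x)|>4h_j^s\}.\tag{1.1}$$
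The minimum exists unless $x$ is a sample point, where we set the estimate to $0$.

## 2. Mixing conditions.

Let $\beta(t)$ be the total variation distance between the joint law of $((Z_i)_{i\le0},(Z_i)_{i\ge t})$ and the product of its two marginals. For a fixed $\rho>0$ we assume
$$\beta(t)\le t^{-\rho},\qquad t\ge1.\tag{2.1}$$
As in Al-shakh et al. (2022), nothing else is assumed about the dependence. In particular, $(X_0,X_t)$ need not have a density.

## 3. Preliminary Definitions and lemmas:

**Definition 1: The classes.** $\mathcal P$ is the class of sequences as in Section 1 such that (2.1) holds, $\mu$ has a density, and $|m(x)-m(x')|\le\|x-x'\|^s$ on $[0,1]^d$. The subclass $\mathcal P^+$ consists of those whose density is at least $1/2$ on $[0,1]^d$.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to constants depending only on $d,s,\rho,p$. The sample size is always taken large enough.

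**Definition 2: The rates.** Put $\tau=\max(2\rho,1+\rho)$, $\kappa=\tau+\rho d/s$, and
$$v_n=\begin{cases}n^{-s/(2s+d)},&\rho>1,\\ (\log n/n)^{s/(2s+d)},&\rho=1,\\ n^{-\rho s/(s+\rho s+\rho d)},&\rho<1.\end{cases}$$
Thus $v_n=n^{-\rho/\kappa}$ for $\rho\ne1$. For $0<\delta\le1$ let $\omega(\delta)=\delta^{-\tau}$ if $\rho\neq1$, and $\omega(\delta)=\delta^{-2}\log(e/\delta)$ if $\rho=1$.

Let $q_n=\lceil nv_n^{1+d/s}\rceil$. In the three cases $q_n$ has order $1/v_n$, $(\log n)/v_n$ and $v_n^{-1/\rho}$ respectively. Direct substitution gives
$$\frac1{q_n}\sum_{t=1}^{q_n}t^{-\rho}\asymp v_n,\qquad (nv_n^{d/s})^{-\rho}\,\omega(v_n)\asymp1.\tag{3.1}$$

The first three lemmas are known.

**Lemma 3.1:** [Devroye et al. (1994); Györfi et al. (2002), Lemma 6.2]. There is a constant $\gamma_d$ such that $\mu\{x:\mu(S_{x,\|x-x'\|})\le w\}\le\gamma_dw$ for all $x'$ and $w>0$.

**Lemma 3.2:** [Berbee (1979); see Viennet (1997)]. Cut $\{1,\dots,n\}$ into consecutive blocks of length $q$, the last possibly shorter. On an extension of the probability space there are variables $Z_i^*$ with $P(Z_i\ne Z_i^*)\le\beta(q)$ such that each starred block has the law of the original block, the odd starred blocks are independent, and the even starred blocks are independent.

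**Lemma 3.3:** Let $W_1,\dots,W_N$ be independent and $\lambda>0$.

(i) [Bennett (1962)]. If the $W_l$ are real, centered and bounded in absolute value by $b$, with total variance at most $\sigma^2$, then
$$P\Big(\Big|\sum W_l\Big|\ge\lambda\Big)\le2\Big(\frac{e\sigma^2}{b\lambda}\Big)^{\lambda/b}.$$

(ii) [Talagrand's inequality; Klein and Rio (2005), Theorem 1.1]. Let $G=\sup_u\sum_lh_{u,l}(W_l)$, with $u$ in a countable set. Suppose that the terms are centered and bounded in absolute value by $b$, and that each sum has variance at most $\sigma^2$. Then
$$P(G\ge EG+\lambda)\le\exp\Big(-\frac{\lambda^2}{2\sigma^2+4bEG+3b\lambda}\Big).$$

The next two lemmas are proved in Section 5. The first gives all our upper bounds.

**Lemma 3.4:** Assume (2.1). Let $A$ be a Borel set and $r(\cdot)$ a measurable function with $\mu(S_{x,r(x)})\le w$ for $x\in A$. For a measurable $\varphi$ with $|\varphi|\le1$ and a set $I\subset\{1,\dots,n\}$, put
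$$g_x(Z_i)=\varphi(Z_i)\mathbf 1\{X_i\in S_{x,r(x)}\},\qquad U(x)=\sum_{i\in I}\big(g_x(Z_i)-Eg_x(Z_i)\big).$$
Then, for every integer $q\ge1$ and every $0<\delta\le1$,
$$\int_AE|U|\,d\mu\lesssim nw\,q^{-\rho}+\Big(nw\sum_{t=1}^qt^{-\rho}\Big)^{1/2},\tag{3.2}$$
$$\int_AP(|U(x)|\ge\delta nw)\,\mu(dx)\lesssim(nw)^{-\rho}\omega(\delta).\tag{3.3}$$

The second gives all our examples. Each time $j$ proposes a value $V_j$ for $L_j$ steps, and we observe the oldest proposal still in force.

**Lemma 3.5:** Let $(L_j,V_j)$, $j\in\mathbb Z$, be i.i.d., where $L_j$ is a positive integer, $P(L_j=\ell)=\pi_\ell$, and $V_j=(\xi_j,\eta_j)$ has law $Q_\ell$ given $L_j=\ell$. Suppose that
$$\sum_{\ell>t}\ell\pi_\ell\le\tfrac14t^{-\rho},\qquad t=1,2,\dots\tag{3.4}$$
Put $T(i)=\min\{j:j\le i<j+L_j\}$ and $Z_i=V_{T(i)}$. Then $(Z_i)$ is strictly stationary and satisfies (2.1). The law of $Z_0$ is $\sum_\ell f_\ell Q_\ell$, where the weights depend only on $(\pi_\ell)$ and $\frac34\ell\pi_\ell\le f_\ell\le\ell\pi_\ell$.

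For $\ell\ge2$, the *process with bursts of length $\ell$* is the case $\pi_\ell=\frac14\ell^{-1-\rho}$, $\pi_1=1-\pi_\ell$. It satisfies (3.4), and $f_\ell\asymp\ell^{-\rho}$, $f_\ell\le\frac14$. We call $Z_i$ *fresh* if $L_{T(i)}=1$, and a *burst observation* otherwise.

## 4. Main results.

**Theorem 1:** Let $\rho>0$ and $0<s\le1$.

(a) If $k=k(n)\asymp nv_n^{d/s}$, then $\sup_{\mathcal P}EJ_n\lesssim v_n$. For every process in $\mathcal P$, also $J_n=O(v_n)$ with probability one.

(b) Every sequence of estimates $\tilde m_n$ satisfies $\sup_{\mathcal P^+}E\mathcal E_1(\tilde m_n)\gtrsim v_n$. Moreover, for every such sequence and every positive $\varepsilon_n\to0$, there is a process in $\mathcal P^+$ with uniform design for which
$$\limsup_{n\to\infty}\frac{\mathcal E_1(\tilde m_n)}{\varepsilon_nv_n}=\infty\qquad\text{with probability one.}$$

So $\rho>1$ is exactly the condition under which the independent $L_1$ rate survives. In that range (a) uses $k\asymp n^{2s/(2s+d)}$, which the condition $k/\sqrt n\to\infty$ excludes when $d\ge2s$.

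**Theorem 2:** Let $\rho>0$, $0<s\le1$ and $1\le p<\infty$. Take either $\mathcal Q=\mathcal P^+$ and $\chi=1$, or $\mathcal Q=\mathcal P$ and $\chi=1/(1+\rho)$. Then
$$\inf_{\tilde m_n}\sup_{\mathcal Q}E\mathcal E_p(\tilde m_n)\ \asymp\ \sup_{\mathcal Q}E\mathcal E_p(m_n^{\rm loc})\ \asymp\ \begin{cases}v_n^p,&p<\chi\kappa,\\ n^{-\chi\rho},&p>\chi\kappa.\end{cases}$$
For $p=\chi\kappa$, both quantities lie between constant multiples of $n^{-\chi\rho}$ and $n^{-\chi\rho}\log^2n$.

The estimate (1.1) does not depend on $\rho$, $p$ or $\mathcal Q$. The last theorem shows that in general it cannot be replaced by an estimate with one $k$.

**Theorem 3:** Let $\rho>0$, $0<s\le1$, $1\le p<\infty$ and $e_n=n^{-\rho ps/(ps+\rho d)}$.

(a) For deterministic $k$,
$$\min_{1\le k\le n}\sup_{\mathcal P^+}E\mathcal E_p(m_{n,k})\asymp\begin{cases}v_n^p,&p<\tau,\\ e_n,&p>\tau.\end{cases}$$

(b) If $\tau<p\le d/s$, then also $\displaystyle\sup_{\mathcal P^+}E\min_{1\le k\le n}\mathcal E_p(m_{n,k})\asymp e_n$.

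For $p>\tau$, the exponent $\rho p/(p+\rho d/s)$ of $e_n$ is smaller than both $\rho p/\kappa$ and $\rho$. Hence $e_n$ exceeds the minimax risk over $\mathcal P^+$ by a power of $n$. Part (b) applies to every data-driven choice of a single $k$, including cross validation.

## 5. Proof:

### Proof of Lemma 3.4:

By Lemma 3.1,
$$\int_A|g_x(z)|\,\mu(dx)\le\gamma_dw\qquad\text{for every }z.\tag{5.1}$$
Apply Lemma 3.2 and write $U=U'+U''+\Delta$, where $U'$ and $U''$ are the centered starred sums over the indices of $I$ in odd and in even blocks. By (5.1),
$$\int_A|\Delta|\,d\mu\le2\gamma_dw\,\#\{i\le n:Z_i\ne Z_i^*\},\qquad \int_AE|\Delta|\,d\mu\le2\gamma_dnw\,q^{-\rho}.\tag{5.2}$$

Put $c_t(x)=|\operatorname{cov}(g_x(Z_0),g_x(Z_t))|/w$. By Cauchy–Schwarz, $c_t\le1$ on $A$. For $t\ge1$, the covariance is the integral of $g_x(z)g_x(z')$ against a signed measure that does not depend on $x$ and has total mass at most $2\beta(t)$ in absolute value. Fubini's theorem and (5.1) therefore give
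$$\int_Ac_t\,d\mu\lesssim(t+1)^{-\rho},\qquad t\ge0.\tag{5.3}$$
The variances of $U'(x)$ and $U''(x)$ are at most $2nw\,c(x)$, where $c=\sum_{0\le t<q}c_t$. Now (3.2) follows from (5.2), (5.3) and Cauchy–Schwarz.

For (3.3), put $a=nw\delta^2$, $\lambda=\delta nw=a/\delta$ and $\nu=\lfloor\rho\rfloor+1$. The right side of (3.3) equals $a^{-\rho}\Lambda$, where $\Lambda$ is $1$, $\log(e/\delta)$ or $\delta^{\rho-1}$ according as $\rho>1$, $\rho=1$ or $\rho<1$. Since $\Lambda\ge1$, we may assume $a\ge8\nu$. Take $q=\lfloor\lambda/(8\nu)\rfloor\asymp a/\delta$. By (5.2) and Markov's inequality,
$$\int_AP(|\Delta|\ge\lambda/2)\,d\mu\lesssim q^{-\rho}/\delta\lesssim a^{-\rho}\delta^{\rho-1}\le a^{-\rho}\Lambda.$$

The centered block sums are bounded by $2q\le\lambda/(4\nu)$. Lemma 3.3(i), with $b=\lambda/(4\nu)$, gives
$$P(|U'|\ge\lambda/4)\lesssim\min(1,c/a)^\nu\lesssim a^{-\nu}\Big(\sum_{0\le t\le a}c_t\Big)^\nu+a^{-1}\sum_{a<t\le a/\delta}c_t,$$
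and the same holds for $U''$. Since $c_0+\dots+c_t\le t+1$, telescoping yields
$$\Big(\sum_{t\le a}c_t\Big)^\nu\le\nu\sum_{t\le a}(t+1)^{\nu-1}c_t.$$
By (5.3) and $\nu>\rho$, we conclude that
$$\int_AP(|U'|\ge\lambda/4)\,d\mu\lesssim a^{-\nu}\sum_{t\le a}(t+1)^{\nu-1-\rho}+a^{-1}\sum_{a<t\le a/\delta}t^{-\rho}\lesssim a^{-\rho}\Lambda.\qquad∎$$

### Proof of Lemma 3.5:

Since $EL_0<\infty$, the Borel–Cantelli lemma shows that $T(i)$ is well defined almost surely. Stationarity is clear.

Given the lengths, the $V_j$ are independent with laws $Q_{L_j}$. Hence $Z_0$ has law $\sum f_\ell Q_\ell$, with
$$f_\ell=\sum_{-\ell<j\le0}\pi_\ell\,P(i+L_i\le0\text{ for all }i<j).$$
Each probability in this sum is at least $1-\sum_\ell(\ell-1)\pi_\ell\ge3/4$.

Define $Z_i'$, $i\ge t$, in the same way as $Z_i$, but using only the indices $j\ge1$. This sequence is independent of $(Z_i)_{i\le0}$. It equals $(Z_i)_{i\ge t}$ unless $j+L_j>t$ for some $j\le0$. That event has probability at most $\sum_\ell(\ell-t)_+\pi_\ell\le t^{-\rho}/4$, and $\beta(t)$ is at most twice its probability. ∎

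### Proof of Theorem 1(a):

**The mean.** Let $w=k/n$ and $r(x)=\min\{r:\mu(S_{x,r})\ge w\}$ for $x\in\mathbb R^d$. This function is 1-Lipschitz, and $\mu(S_{x,r(x)})=w$ because $\mu$ has a density.

Let $U_1,U_2$ be the sums of Lemma 3.4 with $I=\{1,\dots,n\}$, for $\varphi(Z_i)=Y_i$ and $\varphi=1$. The set of $k$ nearest neighbors of $x$ and the set of sample points in $S_{x,r(x)}$ are nested, and their sizes differ by $|U_2(x)|$. The $\mu$-average of $m$ over this ball is within $r(x)^s$ of $m(x)$. Hence
$$|m_{n,k}(x)-m(x)|\le r(x)^s+\frac{|U_1(x)|+|U_2(x)|}k.\tag{5.4}$$

If $\|x-y\|\le r(x)/2$, the Lipschitz property gives $\|x-y\|\le r(y)$. Thus $\mu\{x:\|x-y\|\le r(x)/2\}\le w$ for every $y$. Integrating over $y\in[-\sqrt d,1+\sqrt d]^d$ gives $\int r^d\,d\mu\lesssim w$. By Jensen's inequality, $\int r^s\,d\mu\lesssim w^{s/d}\asymp v_n$.

Use (3.2) with $q=q_n\asymp kv_n$. By (3.1), for either choice of $\varphi$ and every $I$,
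$$\frac1k\int E|U|\,d\mu\lesssim v_n+(q_nv_n/k)^{1/2}\lesssim v_n.\tag{5.5}$$
This proves $EJ_n\lesssim v_n$.

**The almost sure bound.** Let $N=2^a$ and consider $N/2<n\le N$. Apply Lemma 3.2 once to $Z_1,\dots,Z_N$, with block length $\bar q=\lceil(a^2/v_N)^{1/\rho}\rceil$. For $U=U_1$ or $U_2$, write $U=U'+U''+\Delta$ as before.

Outside an event of probability at most $a^{-2}$, at most $Nv_N$ indices have $Z_i\ne Z_i^*$. Then (5.2) gives $k^{-1}\int|\Delta|\,d\mu\lesssim v_n$ for all these $n$ at once.

Let $G=k^{-1}\int|U'|\,d\mu$. Apply (5.5) with $I$ the set of indices in odd blocks, and pass to the starred variables as in (5.2). This gives $EG\lesssim v_n$. Since $L_1(\mu)$ is separable, $G$ is the supremum, over a countable set of functions $|u|\le1$, of the centered sums of
$$k^{-1}\int u(x)g_x(Z_i^*)\,\mu(dx),\qquad i\in I.$$
By (5.1) these terms are bounded by $\gamma_d/n$. Their covariances at lag $t$ within a block are therefore $O(n^{-2}(t+1)^{-\rho})$. So Lemma 3.3(ii) applies to the blocks, with
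$$b\lesssim\bar q/n,\qquad\sigma^2\lesssim n^{-1}\sum_{t=1}^{\bar q}t^{-\rho}.$$

Up to powers of $\log n$, we have $1/n=v_n^{\tau/\rho+d/s}$ and $\bar q=v_n^{-1/\rho}$. Since $\tau-1\ge\rho$ and $\tau-(1-\rho)_+=2\rho$, it follows that $\sigma^2+bv_n\le v_n^{2+d/s}(\log n)^C$ for some $C$. Therefore $P(G\ge EG+v_n)\le\exp(-n^c)$ for some $c>0$. The same holds for $U''$.

These bounds are summable in $n$, and $a^{-2}$ is summable in $a$. The Borel–Cantelli lemma and (5.4) finish the proof. ∎

### Proof of Theorem 1(b):

The idea is to give longer proposals a stronger signal. A long proposal contributes many times to the marginal law, but it carries only the information of one observation.

**One sample size.** In Lemma 3.5 take $\pi_\ell=\frac\rho4\ell^{-2-\rho}$ for $\ell\ge2$, and put the remaining mass at $1$. Then (3.4) holds and $\pi_\ell\asymp\ell^{-2-\rho}$ for all $\ell\ge1$. For a given $n$ put
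$$t_\ell=\frac{\ell}{2q_n}\mathbf 1\{\ell\le q_n\},\qquad\delta=\sum_\ell f_\ell t_\ell,\qquad D=\lfloor(4\delta)^{-1/s}\rfloor.$$
By (3.1),
$$\delta\asymp v_n,\qquad nD^{-d}\sum_\ell\pi_\ell t_\ell^2\asymp nv_n^{1+d/s}/q_n\asymp1.\tag{5.6}$$

Divide $[0,1]^d$ into $D^d$ equal cubes $C$ with centers $x_C$, and let $\psi_C(x)=(1-2D\|x-x_C\|)_+^s$. For signs $\theta=(\theta_C)$ put $\psi_\theta=\sum_C\theta_C\psi_C$. Then $|\psi_\theta|\le1$ and $\int\psi_C\,dx\asymp D^{-d}$. The Hölder constant of $\psi_\theta$ is at most $2(2D)^s\le1/\delta$.

**The process.** Take large sample sizes $n_j$ and weights $b_j\ge0$ with $\sum b_j\le1$. Mark the objects built for $n_j$ with a superscript $(j)$. Under $Q_\ell$, let $\xi$ be uniform on the cube, and let $\eta=\pm1$ have conditional mean
$$E(\eta\mid\xi)=\sum_jb_jt_\ell^{(j)}\psi^{(j)}_{\theta^{(j)}}(\xi)\in[-\tfrac12,\tfrac12].$$
The design is uniform and $m=\sum_jb_j\delta^{(j)}\psi^{(j)}_{\theta^{(j)}}$. So the process belongs to $\mathcal P^+$ for every choice of signs.

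**Changing one sign.** Fix $j$, write $n=n_j$, and drop the superscript. Two laws on $\{\pm1\}$ with means $u,u'\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $\frac43(u-u')^2$. Changing one sign $\theta_C$ of level $j$ thus changes $Q_\ell$ by a divergence $\lesssim b_j^2t_\ell^2D^{-d}$.

Given the lengths, the sample is a function of the independent variables $V_i$ with $i\in\{T(1),\dots,T(n)\}$. Those with $t_{L_i}\ne0$ have $1-q_n<i\le n$, and $q_n\le n$. The law of the lengths does not depend on the signs. So the divergence between the two laws of the sample is
$$\lesssim b_j^2\,nD^{-d}\sum_\ell\pi_\ell t_\ell^2\lesssim b_j^2,$$
by (5.6). By Pinsker's inequality, their total variation distance is $\lesssim b_j$.

**Random signs.** Let all signs be independent and symmetric. We may assume $|\tilde m_n|\le1$. Let $m'$ be the part of $m$ that comes from the levels other than $j$. Let $\hat\theta_C$ be the sign of $\int_C(\tilde m_n-m')\,dx$, with the sign of zero taken as $1$. If $\hat\theta_C\ne\theta_C$, then
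$$\int_C|\tilde m_n-m|\,dx\ge b_j\delta\int\psi_C\,dx.$$

Each $\hat\theta_C$ is a function of the sample and of the signs at other levels. For $C\ne C'$, condition on all signs except $\theta_C$. The total variation bound then gives $|E\,\theta_C\hat\theta_C\theta_{C'}\hat\theta_{C'}|\lesssim b_j$. Hence the average $D^{-d}\sum_C\theta_C\hat\theta_C$ has second moment $\lesssim b_j+D^{-d}$. When this average is at most $1/2$, at least a quarter of the signs are wrong. So there is $c>0$ such that
$$P\big(\mathcal E_1(\tilde m_{n_j})<c\,b_jv_{n_j}\big)\lesssim b_j+(D^{(j)})^{-d},\tag{5.7}$$
where the probability includes the signs.

For the first assertion, use a single level with a small constant weight. For the second, take $b_j=2^{-j}$, and choose $n_j$ increasing so fast that $\varepsilon_{n_j}\le4^{-j}$ and $(D^{(j)})^{-d}\le2^{-j}$. By (5.7) and the Borel–Cantelli lemma, almost surely
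$$\mathcal E_1(\tilde m_{n_j})\ge c\,2^j\varepsilon_{n_j}v_{n_j}\qquad\text{for all large }j.$$
By Fubini's theorem, this holds almost surely for some fixed choice of signs. ∎

### Proof of Theorem 2:

**Upper bound.** Put $\delta_j=2^{-js}\le h_j^s$. Call level $j$ *good* at $x$ if $k_j(x)\ge1$ and $|M_j(x)-m(x)|\le2h_j^s$, and *bad* otherwise. For $\mu$-almost every $x$, level $0$ is good and some level is bad.

If $j+1$ is the first bad level, rule (1.1) does not stop before $j$. Each later step from $i$ to $i+1$ that it accepts changes the estimate by at most $4h_i^s$. Hence
$$|m_n^{\rm loc}(x)-m(x)|\le2h_j^s+4\sum_{i\ge j}h_i^s\lesssim\delta_{j+1}.$$
It follows that
$$E\mathcal E_p(m_n^{\rm loc})\lesssim\sum_{j\ge1}\delta_j^pB_j,\qquad B_j=\int P(\text{level }j\text{ is bad at }x)\,\mu(dx).\tag{5.8}$$

Fix $j$. For $w\in\{1,\frac12,\frac14,\dots\}$ let $A_w=\{x\in[0,1]^d:w/2<\mu(S_{x,h_j})\le w\}$. These sets cover $\mu$-almost every point. The unit cube splits into $2^{jd}$ cubes of diameter $h_j$, and any of these that meets $A_w$ has mass at most $w$. So $\mu(A_w)\le2^{jd}w$.

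Apply Lemma 3.4 on $A_w$ with $r(x)=h_j$ and $I=\{1,\dots,n\}$. If $|U(x)|<nw/4$ for $\varphi=1$, then $k_j(x)>nw/4$. If also $|U(x)|<\delta_jnw/8$ for $\varphi(Z_i)=(Y_i-m(X_i))/2$, then level $j$ is good at $x$. Write $u=2^{jd}w$ and
$$F_j=(n\delta_j^{d/s})^{-\rho}\omega(\delta_j).$$
By (3.3),
$$B_j\lesssim\sum_{u\text{ dyadic}}\min(u,\,u^{-\rho}F_j)\lesssim F_j^{1/(1+\rho)}.$$
In $\mathcal P^+$ only values $u\ge1/2$ occur, and the sum is $\lesssim F_j$. In both cases $B_j\lesssim\min(1,F_j^\chi)$.

We insert this in (5.8). The terms with $\delta_j<v_n$ contribute $\lesssim v_n^p$. For $\delta_j\ge v_n$, (3.1) gives $F_j\lesssim(v_n/\delta_j)^\kappa$. So the sum is $\lesssim v_n^p$ when $p<\chi\kappa$.

For every $j\ge1$ we also have $F_j\lesssim jn^{-\rho}\delta_j^{-\kappa}$. So the sum is $\lesssim n^{-\chi\rho}$ when $p>\chi\kappa$. When $p=\chi\kappa$, we use this bound for the $O(\log n)$ terms with $\delta_j\ge v_n$. Since then $v_n^p\lesssim n^{-\chi\rho}\log n$, the sum is $\lesssim n^{-\chi\rho}\log^2n$.

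**Lower bound.** Theorem 1(b) and Jensen's inequality give the lower bound $v_n^p$ for both classes. It remains to prove the lower bound $n^{-\chi\rho}$.

Suppose that two processes have the same $\mu$, and that their regression functions differ by at least $1$ on a set of mass $f$. Suppose also that the two laws of the sample dominate a common measure of mass $\pi$. Then the two risks of any estimate add up to at least $2^{-p}\pi f$. We give one such pair for each class, indexed by $\theta=\pm1$.

For $\mathcal P^+$, take bursts of length $2n$, with $\xi$ always uniform. Let $\eta=\theta$ for fresh values and $\eta=0$ for bursts. Then $m=\theta f_1$ with $f_1\ge3/4$. With probability $\gtrsim n^{-\rho}$, some $j\in(-n,0]$ has $L_j=2n$. On this event no observation is fresh, so the sample does not depend on $\theta$. The risk is thus $\gtrsim n^{-\rho}$.

For $\mathcal P$, take bursts of length $\ell=\lceil n^{1/(1+\rho)}\rceil$, and write $x_1$ for the first coordinate of $x$. Fresh values have $\xi$ uniform on $\{x_1\le1/4\}$ and $\eta=0$. Bursts have $\xi$ uniform on $\{x_1\ge3/4\}$ and $\eta=\theta/2$. The regression function has the version $\theta\min(\frac12,(x_1-\frac14)_+)$, which satisfies the Hölder condition. Since $\pi_\ell\le1/(4n)$, all observations are fresh with probability at least $1/2$. The risk is thus $\gtrsim f_\ell\asymp n^{-\rho/(1+\rho)}$. ∎

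### Proof of Theorem 3:

Let $K=\lceil n^{ps/(ps+\rho d)}\rceil$, so that $K^{-\rho}\asymp(K/n)^{ps/d}\asymp e_n$.

**Upper bounds.** In $\mathcal P^+$, the radius in (5.4) satisfies $r(x)\lesssim(k/n)^{1/d}$ on the cube. The error never exceeds $2$. So (5.4) and (3.3) give
$$E\mathcal E_p(m_{n,k})\lesssim(k/n)^{ps/d}+\int_0^1\delta^{p-1}\min\big(1,k^{-\rho}\omega(\delta)\big)\,d\delta.$$
For $p<\tau$ and $k\asymp nv_n^{d/s}$, this is $\lesssim v_n^p$ by (3.1). Theorem 1(b) gives the matching lower bound. For $p>\tau$ and $k=K$, it is $\lesssim e_n$.

It remains to prove the lower bounds for $p>\tau$. Note that then $p>1$.

**Step 1: Large $k$.** Let $D$ be the smallest even integer above $C_0(n/K)^{1/d}$, and let $h=c_0/D$. Here $C_0$ is large and $c_0$ is small, both depending only on $d$. Divide the unit cube into cells of side $1/D$. Let $\Gamma$ be the set of centers of the cells in the half cube $H=\{x_1\ge1/2\}$, and put
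$$\phi(x)=(h-\operatorname{dist}(x,\Gamma))_+^s.$$

Take bursts of length $K$, and let $W=[0,f_K^{1/d}]^d$. Bursts have $\xi$ uniform on $W$, and $\eta$ is an independent symmetric sign. Fresh values have $\xi$ uniform on $[0,1]^d\setminus W$ and $\eta=\phi(\xi)$. The design is uniform and $m=\phi$, so the process is in $\mathcal P^+$.

Let $\mathcal G$ be the event that

- there are at most $nh^{s(1+p)/2}$ burst observations;
- each cell in $\{x_1\ge1/4\}$ contains between $nD^{-d}/2$ and $2nD^{-d}$ sample points;
- each ball $S_{z,h}$, $z\in\Gamma$, contains at most $2n(2h)^d$ sample points.

Since $f_K\asymp h^{ps}$ and $p>1$, Markov's inequality shows that the first condition has probability tending to one. Given the lengths, the fresh observations are i.i.d. There are at most $n$ cells, and $nD^{-d}\asymp K$ grows like a power of $n$. Chernoff's bound therefore gives $P(\mathcal G)\to1$.

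Work on $\mathcal G$. Let $k>K$ and $\operatorname{dist}(x,\Gamma)\le h/2$, and let $R\le\sqrt d$ be the distance from $x$ to its $k$-th neighbor. For large $C_0$, the ball $S_{x,4\sqrt d/D}$ contains at most $K$ sample points. Hence $R>4\sqrt d/D$.

The set $H\cap S_{x,R/2}$ has volume $\gtrsim R^d$, and the cells of $H$ that meet it lie in the interior of $S_{x,R}$. Thus $k\ge c_dnR^d$. On the other hand, $S_{x,R}$ meets $O((RD)^d)$ cells, so at most $C_dc_0^dnR^d$ of the neighbors have $\phi(X_i)>0$. Here $c_d$ and $C_d$ depend only on $d$. For small $c_0$, these neighbors contribute at most $h^s/8$ to $m_{n,k}(x)$.

Burst observations can be neighbors only if $R\ge1/4$. Then $k\gtrsim n$, and they contribute $o(h^s)$. Hence $m_{n,k}(x)\le h^s/4$, while $m(x)\ge h^s/2$. The points $x$ considered have total measure $\gtrsim1$, so
$$\min_{k>K}\mathcal E_p(m_{n,k})\gtrsim h^{ps}\asymp e_n\qquad\text{on }\mathcal G.\tag{5.9}$$

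**Step 2: A given $k\le K$.** Take bursts of length $\ell=2k$, with $\xi$ always uniform. Let $\eta=1$ for bursts and $\eta=0$ for fresh values. Then $m=f_\ell\le1/4$.

Fix $x$, and let $B$ be a ball about $x$ with $\mu(B)=k/(4n)$. For $1\le j\le n-k+1$, consider the event that $j$ is the first positive index with $L_j=\ell$ and $\xi_j\in B$, and that no $i\in(j-\ell,j)$ has $L_i=\ell$. These events are disjoint, and each has probability at least
$$\frac{\pi_\ell k}{4n}\Big(1-\ell\pi_\ell-\frac{k\pi_\ell}4\Big)\ge\frac{\pi_\ell k}{8n}.$$
Their union has probability $\gtrsim k^{-\rho}$. On it, $B$ contains at least $k$ burst observations.

Given the lengths and the burst values, Markov's inequality shows that $B$ contains at most $k/2$ fresh observations with probability at least $1/2$. When both events occur, $m_{n,k}(x)\ge1/2$. Hence $E\mathcal E_p(m_{n,k})\gtrsim k^{-\rho}\gtrsim e_n$. Together with (5.9), this proves (a).

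**Step 3: All $k\le K$ at once.** Assume $ps\le d$ and return to the process of Step 1. Now $K^{1+\rho}\lesssim n$, that is, $n\pi_K\gtrsim1$.

Let $W'$ be the cube concentric with $W$ and of half its side. For $x\in W'$, let $B$ be the ball about $x$ of volume $\varepsilon f_K/(n\pi_K)$. For a small constant $\varepsilon\le1/8$, this ball lies in $W$. Call $j$ a *hit* if $L_j=K$ and $\xi_j\in B$. This has probability $\varepsilon/n$.

For $1\le j\le n-K+1$, consider the event that $j$ is the only hit in $(1-K,n]$, and that no $i\in(j-K,j)$ has $L_i=K$. These events are disjoint, and each has probability at least $(\varepsilon/n)(1-2\varepsilon-\frac14)$. Their union thus has probability $\gtrsim1$. On it, the observations in $B$ are exactly $K$ copies of one value. Then $|m_{n,k}(x)|=1$ for all $k\le K$, while $m(x)=0$.

Let $\Xi$ be the measure of the set of $x\in W'$ such that $|m_{n,k}(x)|=1$ for all $k\le K$. We have shown that $E\,\Xi\gtrsim f_K$. Also $\Xi\le f_K\asymp e_n$. By (5.9), $\min_k\mathcal E_p(m_{n,k})\gtrsim\Xi$ on $\mathcal G$. Therefore
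$$E\min_k\mathcal E_p(m_{n,k})\gtrsim E\,\Xi-f_KP(\mathcal G^c)\gtrsim e_n.\qquad∎$$

## 6. Comparison of mean squared errors.

Table 1 specializes Theorems 2 and 3 to $p=2$ and the class $\mathcal P^+$. An entry $a$ means that the worst-case mean squared error has order $n^{-a}$.

| Mixing exponent | Minimax, attained by $m_n^{\rm loc}$ | Best deterministic $k$ |
|---|---|---|
| $\rho>1$ | $\dfrac{2s}{2s+d}$ | $\dfrac{2s}{2s+d}$ |
| $\dfrac s{s+d}<\rho<1$ | $\dfrac{2\rho s}{s+\rho s+\rho d}$ | $\dfrac{2\rho s}{2s+\rho d}$ |
| $\rho<\dfrac s{s+d}$ | $\rho$ | $\dfrac{2\rho s}{2s+\rho d}$ |

Table 1: Exponents of the mean squared error for design densities bounded below.

For example, take $d=2$, $s=1$ and $\rho=1/2$. Independent data would allow the rate $n^{-1/2}$. The minimax rate is $n^{-2/5}$, and the best rate with a single $k$ is $n^{-1/3}$, even if $k$ is chosen with knowledge of $m$.

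Without a lower bound on the density, the independent rate can fail even for $\rho>1$. For $d=s=1$ and $1<\rho<2$, Theorem 2 gives the minimax mean squared error $n^{-\rho/(1+\rho)}$ over $\mathcal P$, instead of $n^{-2/3}$.

## 7. Conclusion.

Over the class $\mathcal P$, the almost sure convergence proved by Al-shakh et al. (2022) can be sharpened to $J_n=O(v_n)$ for every $\rho>0$ by a suitable choice of $k$, and no estimate has a better rate. Their threshold $\rho>1$ is the exact condition for the independent $L_1$ rate. Over $\mathcal P^+$, one deterministic $k$ is optimal for the $L_p$ risk when $p<\max(2\rho,1+\rho)$, and it loses a power of $n$ when $p>\max(2\rho,1+\rho)$.

We have not determined the logarithmic factors at $p=\chi\kappa$ in Theorem 2 or at $p=\tau$ in Theorem 3. Our examples repeat observations, so the rates may be better when the pairs $(X_0,X_t)$ have uniformly bounded densities. That case, and adaptation to an unknown $s$, are natural next questions.

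## Reference.

- Al-shakh, D. A., Deribati, M., Younso, A., Almost sure convergence of the k-NN regression estimate under mixing condition, Arab Journal of Sciences and Research Publishing 8(1) (2022) 102–116.
- Antos, A., Györfi, L., Kohler, M., Lower bounds on the rate of convergence of nonparametric regression estimates, J. Statist. Plann. Inference 83 (2000) 91–100.
- Asin, N., Johannes, J., Adaptive non-parametric estimation in the presence of dependence, arXiv:1602.00531 (2016).
- Baraud, Y., Comte, F., Viennet, G., Adaptive estimation in autoregression or β-mixing regression via model selection, Ann. Statist. 29 (2001) 839–875.
- Barrera, D., Gobet, E., Generalization bounds for nonparametric regression with β-mixing samples, arXiv:2108.00997 (2021).
- Bennett, G., Probability inequalities for the sum of independent random variables, J. Amer. Statist. Assoc. 57 (1962) 33–45.
- Berbee, H., Random Walks with Stationary Increments and Renewal Theory, Mathematisch Centrum (1979).
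- Deb, N., Mukherjee, D., Trade-off between dependence and complexity for nonparametric learning: an empirical process approach, arXiv preprint (2024).
- Dedecker, J., Gouëzel, S., Merlevède, F., Large and moderate deviations for bounded functions of slowly mixing Markov chains, arXiv:1607.06224 (2016).
- Devroye, L., Györfi, L., Krzyżak, A., Lugosi, G., On the strong universal consistency of nearest neighbor regression function estimates, Ann. Statist. 22 (1994) 1371–1385.
- Doukhan, P., Massart, P., Rio, E., The functional central limit theorem for strongly mixing processes, Ann. Inst. H. Poincaré Probab. Statist. 30 (1994) 63–82.
- Gao, Y., Hou, Y., Lin, Z., Nearest-neighbor radii under dependent sampling, arXiv:2605.14343 (2026).
- Györfi, L., Kohler, M., Krzyżak, A., Walk, H., A Distribution-Free Theory of Nonparametric Regression, Springer (2002).
- Hall, P., Hart, J. D., Nonparametric regression with long-range dependence, Stochastic Process. Appl. 36 (1990) 339–351.
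- Klein, T., Rio, E., Concentration around the mean for maxima of empirical processes, Ann. Probab. 33 (2005) 1060–1077.
- Lepski, O. V., Mammen, E., Spokoiny, V. G., Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors, Ann. Statist. 25 (1997) 929–947.
- Lovas, A., Tukora, M., Robust nonparametric methods for α-mixing sequences via median-of-means, arXiv:2610.15974 (2026).
- Rio, E., Asymptotic Theory of Weakly Dependent Random Processes, Springer (2017).
- Stone, C. J., Optimal global rates of convergence for nonparametric regression, Ann. Statist. 10 (1982) 1040–1053.
- Tsybakov, A. B., Introduction to Nonparametric Estimation, Springer (2009).
- Viennet, G., Inequalities for absolutely regular sequences: application to density estimation, Probab. Theory Related Fields 107 (1997) 467–492.
- Yang, Y., Nonparametric regression with dependent errors, Bernoulli 7 (2001) 633–655.
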